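# One Random-Walk Graphlet Estimator Competes with Every Nonnegative Local Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler can estimate the number $C$ of copies of a $k$-node graphlet by sampling $k-1$ connected nodes and reweighting the copies that contain them. Chen and Lui gave such an estimator for graphlets containing a path on $k-1$ nodes. They proved that $O((M/C)\,T\epsilon^{-2}\log(1/\delta))$ stationary steps suffice, where $M$ is the largest single-step value and $T$ is the mixing time.

We improve this result for every fixed $k\ge3$, assuming the number of edges is known. Our estimator handles every connected graphlet. From a stationary start, with a threshold of order $C$, it is unbiased and makes $O(1)$ expected neighborhood queries per step. On every graph and for every number $n$ of steps, its relative root mean square error is $O(\eta+n^{-1/2})$. Here $\eta$ is the error of the best unbiased local estimator with nonnegative weights, even if those weights are chosen with full knowledge of the graph.

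From any seed, and without knowledge of $C$, we obtain the query bound $O((\Gamma\epsilon^{-2}+T)\log(1/\delta))$. The parameter $\Gamma$ is $O(TM/C)$, and it can be constant when $M/C$ is linear in the number of edges. We also settle an open question of Chen and Lui: their improved estimator can have larger asymptotic variance than their basic one.

**Additional Key Words and Phrases:** graphlet count, random walk, importance sampling, load balancing

## 1 INTRODUCTION

Counts of small induced subgraphs, called graphlets, are standard descriptors of a social network. A large network is often accessible only through queries that return one user's neighbor list, so these counts must be estimated by crawling.

Chen and Lui [4] observed that the lists of $k-1$ consecutive nodes of a random walk reveal every $k$-node graphlet containing those nodes. Their Theorem 4.1 reweights the revealed copies into an asymptotically unbiased estimator, BASIC. Their Lemma 5.1 shows that

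$$n\ \ge\ \zeta\,\frac MC\,\frac{\log(\|\varphi\|_\pi/\delta)}{\epsilon^2}\,T \tag{1}$$

steps give relative error $\epsilon$ with probability $1-\delta$. Here $\zeta$ is a constant and $\|\varphi\|_\pi\ge1$ measures the starting distribution. They also proposed two other reweightings, IMPRG and IMPRS, and asked whether IMPRG is always at least as accurate as BASIC.

Choosing the weights well is difficult for two reasons. First, a copy can be seen from several samples and a sample can see many copies, so minimizing the second moment is a load-balancing problem over the whole graph. Second, changing the weights also changes the correlations along the walk. Our goal is a single crawler that does nearly as well as the best weights on every graph.

**Summary of contributions.** In this summary $k\ge3$ is fixed and the number $m$ of edges is known.

- *New estimator.* PEEL is unbiased at stationarity for every connected graphlet. With a threshold $\theta=\Theta(C)$ it makes $O(1)$ expected queries per step (Theorem 4.1).
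- *Guarantee on every graph.* In the same setting, its relative root mean square error is $O(\eta+n^{-1/2})$ whenever some unbiased nonnegative local estimator has error $\eta$ (Theorem 5.1). This class (Definition 3.1) includes BASIC, IMPRG, IMPRS and lifting [12]. For mean absolute error, the comparison extends to local estimators that discard copies.
- *Analytical bound.* From any seed, a pilot run supplies $\theta$, and $O((\Gamma\epsilon^{-2}+T)\log(1/\delta))$ queries suffice (Theorem 5.4). This is at most a constant times (1), and on some graphs it is smaller by a factor $\Omega(m)$.
- *The open question.* IMPRG can have strictly larger asymptotic variance than BASIC. At stationarity, however, its relative error is at most a constant times the sum of $n^{-1/2}$ and that of BASIC (Theorem 6.2).

**Paper organization.** Section 2 reviews related work and Section 3 gives definitions. Section 4 presents the estimator and Section 5 bounds its error. Section 6 compares it with earlier estimators. The proofs are in the Appendix.

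## 2 RELATED WORK

### 2.1 Sampling Methods

Chen et al. [3] estimate graphlet statistics from consecutive steps of walks on subgraphs. Paramonov et al. [12] cover all graphlets by *lifting*, which grows a connected set from the current node. They bound the variance of one sample by $O_k(Cm\,d_{\max}^{k-2})$. The weights in [3, 4, 12] are explicit functions of the degrees and shape of the sampled copy.

Patone and Zhang [13] and Zhang [17] study general *incidence weights*, which correspond to our complete allocations. The balance heuristic of Veach and Guibas [16] is nearly optimal when each sample evaluates one point. In our problem one sample credits many copies, so the second moment does not split over copies.

### 2.2 Sublinear-Time Algorithms

Bera and Seshadhri [2] count triangles with $\tilde O(mTt_{\max}/C+m\alpha/C+\sqrt m\,T)$ queries. Here $t_{\max}$ is the largest number of triangles assigned to an edge and $\alpha$ is the degeneracy. Their queries are weaker than ours and they do not need $m$. Tětek and Thorup [15] use $\tilde O(m/(\epsilon^2C^{2/3}))$ neighborhood queries, given independent random edges. These guarantees depend on a few graph parameters and do not compare with the best weights for a given graph.

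Our algorithm builds on peeling a graph in layers [1] and on simulating the peeling by recursive sampling. Such recursions are used for clique counting by Eden, Ron and Seshadhri [7], and for arboricity by Eden, Mossel and Ron [6] and Dai, Ghaffari and Portmann [5]. What we add is a version that is exactly unbiased, has constant expected cost, and approximates the minimum sum of squared loads. We then transfer this guarantee to the correlated walk.

We also borrow three standard ideas: unbiased estimation through random levels [14], the dual Dirichlet norm [9], and symmetrization under time reversal [8].

## 3 PRELIMINARIES

### 3.1 Notations and Definitions

Let $G=(V,E)$ be a connected simple graph with $m$ edges and degrees $d_v$. Let $H$ be a connected graph on $k\ge3$ nodes. A *copy* is a node set that induces $H$. We write $\mathcal S$ for the set of copies and assume $C=|\mathcal S|\ge1$. A query returns the neighbor list of a known node.

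As in [4], the error measures are

$$\mathrm{MRE}(\hat C)=\mathbb E|\hat C-C|/C,\qquad \mathrm{NRMSE}(\hat C)=\big(\mathbb E(\hat C-C)^2\big)^{1/2}/C .$$

The letter $\zeta$ denotes a sufficiently large absolute constant.

### 3.2 Random Walk on Graphs

The simple random walk $v_1,v_2,\dots$ has transition matrix $P$ and stationary distribution $\pi(v)=d_v/2m$. It is stationary unless we say otherwise. Let $T$ be its mixing time to total variation distance $1/8$. Let $t_{\rm rel}=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of $P$. We use two standard facts [10, Chapters 4 and 12]: after at least $3T$ steps the distance is at most $1/64$, and $t_{\rm rel}\le T+1$.

Inner products are taken in $L^2(\pi)$. Put

$$\mathcal E(\phi)=\langle\phi,(I-P)\phi\rangle=\tfrac12\mathbb E(\phi(v_1)-\phi(v_2))^2 .$$

For $h$ of mean zero, put

$$\|h\|_-^2=\langle h,(I-P)^{-1}h\rangle=\sup_{\phi\text{ nonconstant}}\frac{\langle h,\phi\rangle^2}{\mathcal E(\phi)}\ \le\ t_{\rm rel}\|h\|^2 .$$

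### 3.3 Local Estimators

*Samplers.* A sampler is a distribution, independent of $G$, on maps $\sigma$ with $1\le\sigma(j)<j$ for $2\le j\le k-1$. Started at $v$, it draws $\sigma$, sets $y_1=v$, and takes $y_j$ to be a uniform neighbor of $y_{\sigma(j)}$. It returns $\{y_1,\dots,y_{k-1}\}$ if these nodes are distinct, and $\bot$ otherwise.

Let $p(U)$ be the probability of returning the set $U$ when $v\sim\pi$. A *base* is a set $U$ with $p(U)>0$. Let $\mathcal B(S)$ be the set of bases contained in the copy $S$, so $|\mathcal B(S)|\le k$. Let $\mathcal S(U)$ be the set of copies containing $U$, and let $f(U)=|\mathcal S(U)|$. Given $m$, the neighbor lists of $U$ determine both $p(U)$ and $\mathcal S(U)$.

The sampler *covers* $H$ if every copy contains a base. Two samplers are of particular interest.

- The *path sampler* has $\sigma(j)=j-1$. It covers exactly the graphlets with $\beta\ne0$ in the notation of [4].
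- The *tree sampler* draws $\sigma$ uniformly. It covers every $H$, because deleting a leaf of a spanning tree leaves a connected set.

From now on we fix a sampler that covers $H$.

**Definition 3.1.** Let $\kappa\ge1$. A *$\kappa$-local estimator* has the form

$$\tilde C_n=\frac1n\sum_{t=1}^nZ_t,\qquad Z_t=\sum_{S\in\mathcal S}A_t(S).$$

A set $U_t$ and the credits $A_t(S)$ are a fixed function of the window $X_t=(v_t,\dots,v_{t+k-1})$ and of fresh i.i.d. randomness. The function may depend on $G$ in any way, subject to three conditions.

1. $U_t$ is $\bot$ or a $(k-1)$-set containing $v_t$, and $\Pr[U_t=U]\le\kappa\,p(U)$ for every $(k-1)$-set $U$.
2. $A_t(S)\ge0$, and $A_t(S)=0$ unless $U_t\ne\bot$ and $U_t\subset S$.
3. $w(S):=\mathbb EA_t(S)\le1$ for every copy $S$.

Such an estimator is unbiased exactly when $w\equiv1$.

*Example.* When $\beta\ne0$, BASIC, IMPRG and IMPRS are unbiased and 1-local for the path sampler. They are $(k-2)!$-local for the tree sampler, which draws the path map with probability $1/(k-2)!$.

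Lifting, applied at each step of the walk, extends an $r$-node set along a uniform outgoing edge. A given outgoing edge at $u$ is chosen with probability at most $1/\max(1,d_u-r+1)\le r/d_u$. The tree sampler chooses it with probability $1/(rd_u)$. Taking $U_t$ to be the first $k-1$ lifted nodes shows that the three estimators of [12] are $((k-2)!)^2$-local for the tree sampler.

*Allocations.* An allocation assigns shares $a(U,S)\ge0$ to pairs with $U\in\mathcal B(S)$, subject to $\sum_Ua(U,S)\le1$. Its *load*, *energy* and *deficit* are

$$\ell_a(U)=\frac{\sum_Sa(U,S)}{p(U)},\qquad Q(a)=\sum_Up(U)\ell_a(U)^2,\qquad \Delta(a)=C-\sum_{U,S}a(U,S).$$

It is *complete* if $\Delta(a)=0$. We set $\ell_a(\bot)=0$. The *estimator of $a$* runs the sampler from $v_t$ and gives the credits $a(U_t,S)/p(U_t)$. It is 1-local, with $\mathbb EZ_t^2=Q(a)$.

## 4 ALGORITHMIC FRAMEWORK

### 4.1 Basic Idea

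Each copy should be charged to a lightly loaded base. Imagine rounds with geometrically growing thresholds. In each round, a base whose remaining load is below the threshold absorbs its remaining copies, which lightens the other bases.

We simulate this process for one copy at a time. To test a base, we sample its copies recursively and stop at the first one that is still unplaced. Early stopping keeps the cost down, because a base with many unplaced copies is tested often but each test ends quickly. Late rounds are more expensive, so we sample them at lower rates.

### 4.2 Mathematical Description

Fix $\theta>0$ and put

$$R=2(k+1),\qquad\theta_i=\theta R^i,\qquad\mu_i(U)=\frac{f(U)}{p(U)\theta_i}.$$

Every call below uses fresh randomness.

```
ALGORITHM 1: PEEL(n, θ)
  for t = 1, ..., n:
      U ← output of the sampler started at v_t
      if U ≠ ⊥:
          for each level i ≥ 0, repeat Poisson(μ_i(U)) times:
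              draw a uniform copy S containing U
              if PLACE(S, i+1) = (i, U): credit θ_i to S
  return (total credit) / n

PLACE(S, i):
  query the one node of S outside the calling base
  for j = 0, ..., i−1:
      for each base U of S, in lexicographic order of node IDs:
          if not BUSY(U, j): return (j, U)
  return "unplaced"

BUSY(U, j):
  repeat Poisson(μ_j(U)) times:
      draw a uniform copy S' containing U
      if PLACE(S', j) = "unplaced": return true
  return false
```

The recursion terminates because the level decreases. Since $\sum_i\mu_i(U)<\infty$, the loop over levels can be implemented by drawing one Poisson total and giving each trial a geometric level. We write $\hat C_n$ for the output.

### 4.3 Derivation of the Unbiased Estimator

**THEOREM 4.1.** *For every $\theta>0$, $\hat C_n$ is an unbiased 1-local estimator. At stationarity, the expected number of queries per step is at most $k-1+2k(k+1)C/\theta$. From any start, $\hat C_n\to C$ almost surely.*

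Let $s_i(S)$ be the probability that PLACE$(S,i)$ returns "unplaced", and let $r_i=\sum_Ss_i(S)$. Let $Z^{<J}$ be the credit given in one step at levels below $J$. The next lemma compares PEEL with an arbitrary allocation.

**LEMMA 4.2.** *For $0\le J\le\infty$ we have $\mathbb E(Z^{<J})^2\le2\sum_{i<J}\theta_ir_i$. For every allocation $a$ and every finite $J\ge0$,*

$$\sum_{i=0}^J\theta_ir_i\ \le\ 2\theta C+5kR^2Q(a)+3\theta_J\Delta(a).$$

The proofs are in Appendices A.1 and A.2.

*Practical issues.* If $m$ is unknown, use the locally computable $2m\,p(U)$ in place of $p(U)$, and $\theta/2m$ in place of $\theta$. The algorithms then estimate $C/2m$ with the same relative guarantees. The pilot run of Section 5 rescales $\theta$ automatically.

## 5 ANALYTICAL BOUND

Our main theorem compares PEEL with every local estimator at the same sample size.

**THEOREM 5.1.** *Let the walk be stationary and let $0<\theta\le20kC$. For every $G$, every $n\ge1$ and every $\kappa$-local estimator $\tilde C_n$,*

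$$\mathrm{MRE}(\hat C_n)\ \le\ 300\,k^3\sqrt\kappa\,\Big(\mathrm{NRMSE}(\tilde C_n)+n^{-1/2}\Big).$$

*If $\tilde C_n$ is unbiased, the same bound holds for $\mathrm{NRMSE}(\hat C_n)$.*

The factor does not depend on the graph or on its mixing time. This comes from two lemmas. The first says that correlations along the walk cannot cancel a large second moment.

**LEMMA 5.2.** *Every local estimator satisfies $\mathbb EZ_1^2\le2n\operatorname{Var}(\tilde C_n)+4kC^2$.*

The second says that two reweightings of the same walk stay close to each other, however slowly the walk mixes.

**LEMMA 5.3.** *Let $\tilde C_n$ be $\kappa$-local and let $\tilde C_n'$ be $\kappa'$-local. Suppose they have the same function $w$ and use the same walk. Then*

$$\big(\mathbb E(\tilde C_n-\tilde C_n')^2\big)^{1/2}\le\frac{5k}{\sqrt n}\Big(\sqrt{\kappa\,\mathbb EZ_1^2}+\sqrt{\kappa'\,\mathbb EZ_1'^2}\Big).$$

The proofs of the lemmas and of the theorem are in Appendices A.3 and A.4.

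We next remove the stationary start and the need to know $C$. For a complete allocation $a$, let $h_a(v)=\mathbb E[\ell_a(U)\mid y_1=v]-C$, where $U$ is the output of the sampler. Define

$$\Gamma=\min_{a\text{ complete}}\frac{Q(a)+\|h_a\|_-^2}{C^2}.$$

The first term measures how evenly the copies can be spread over bases. The second measures how slowly the walk averages the resulting load.

```
ALGORITHM 2: estimation from an arbitrary seed, given n and δ
  repeat ⌈8 ln(1/δ)⌉ times, independently, from the seed:
      walk n steps
      walk n steps, running the sampler at each one
      θ ← average of f(U_t)/p(U_t) over these steps (⊥ counts as 0)
      walk n steps
      run PEEL(n, θ) from the current node and record its output;
          record 0 instead if θ = 0 or the run needs over 120k²n queries
  return the median of the recorded values
```

**THEOREM 5.4.** *Let $\epsilon,\delta\in(0,1/2]$ and $n\ge3T$. Suppose that one of the following holds:*

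1. *some $\kappa$-local estimator has $\mathrm{NRMSE}(\tilde C_n)+n^{-1/2}\le\epsilon/(6000k^3\sqrt\kappa)$;*
2. *$n\ge\zeta k^6\Gamma/\epsilon^2$.*

*Then, from any seed, Algorithm 2 makes $O(k^2n\log(1/\delta))$ queries. Its output is within $(1\pm\epsilon)C$ with probability at least $1-\delta$.*

As in (1), $n$ is an input, and the algorithm does not certify that it is large enough.

**PROPOSITION 5.5.**

1. *For every complete allocation $a$, we have $1\le\Gamma\le(1+t_{\rm rel})Q(a)/C^2$.*
2. *Let $\beta\neq0$ and let $M$ be the largest single-step value of BASIC. Then $\Gamma\le(T+2)M/C$ for the path sampler. For the tree sampler the same holds with an extra factor $(k-2)!$.*
3. *Every unbiased $\kappa$-local estimator satisfies $\Gamma\le\zeta k^3\kappa\big(1+\liminf_n n\,\mathrm{NRMSE}(\tilde C_n)^2\big)$.*

The proofs are in Appendix A.5.

*Remark.* For fixed $k$, part 2 shows that our bound is at most a constant times (1). Part 3 shows that $\Gamma$ is the right parameter for unbiased local estimators on every graph, up to constants.

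For triangles, let $\tau$ be the maximum of $t(F)/|F|$ over nonempty edge sets $F$, where $t(F)$ counts the triangles inside $F$. The fractional form of Hall's theorem gives a complete allocation with total share at most $\tau$ per edge. Since $t(F)\le\min\{t_{\max}|F|,\ |F|^{3/2},\ C\}$, part 1 gives

$$\Gamma\le(1+t_{\rm rel})\,m\min\{t_{\max},C^{1/3}\}/C .$$

This recovers the first term of the bound in [2] and, up to the factor $1+t_{\rm rel}$, the bound in [15].

## 6 COMPARISON WITH PREVIOUS ESTIMATORS

### 6.1 Polynomial Gains

Call a complete allocation for triangles a *degree rule* if the shares of a triangle depend only on its three degrees and on the triangle counts of its three edges, without regard to node names. One example charges each triangle to its two lowest-degree nodes, as in [2] but with ties shared equally. Another charges it to its edge with the fewest triangles, again sharing ties.

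**PROPOSITION 6.1.** *Let $H$ be the triangle, let $C/2\le\theta\le60C$, and let the walk be stationary. There are two families of graphs with $m\to\infty$ on which the following hold for all $n$.*

1. *On the first, $T$ and $\Gamma$ are $O(1)$, and PEEL has $\mathrm{NRMSE}^2=O(1/n)$. However, $M/C=\Omega(m)$, and BASIC, IMPRG and IMPRS have $\mathrm{NRMSE}^2=\Omega(m/n)$.*
2. *On the second, PEEL has $\mathrm{NRMSE}^2=O(m^{1/6}/n)$. The estimator of every degree rule has $\mathrm{NRMSE}^2=\Omega(m^{1/3}/n)$.*

The proof is in Appendix A.6.

### 6.2 The Basic and the Improved Estimator

Chen and Lui showed that IMPRG has no larger single-step variance than BASIC [4, Lemma A.4]. They left open the comparison of the asymptotic variances $\sigma^2=\lim_nn\operatorname{Var}(\tilde C_n)$. Other forms of conditioning are known to reduce the asymptotic variance in graph sampling [11]. This one need not.

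**THEOREM 6.2.** *For $H=K_4$ and every $m\ge47$, there is a graph with $m$ edges on which*

$$\sigma^2_{\rm IMPRG}-\sigma^2_{\rm BASIC}=\frac{9m-416}{128}>0 .$$

*On the other hand, let the walk be stationary. For every graph, every $n$ and every graphlet with $\beta\ne0$,*

$$\mathrm{NRMSE}({\rm IMPRG})\le21k^{3/2}\big(\mathrm{NRMSE}({\rm BASIC})+n^{-1/2}\big).$$

The proof is in Appendix A.7.

## 7 CONCLUSION

For fixed $k$, a crawler with constant expected cost per step matches the best nonnegative local weights on every graph, up to a constant factor and an additive $O(n^{-1/2})$ in relative error. This sharpens the sample bound of [4] and applies to all connected graphlets.

The comparison is with Definition 3.1 and not with all crawlers. It excludes signed weights, such as those used for the 5-node star in [4]. It also excludes walks on other state spaces and estimators that combine distant parts of the walk. We have not optimized the constants, and we report no experiments.

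## APPENDIX

## A PROOF OF THEOREMS AND LEMMAS

### A.1 Proof of Theorem 4.1

*Unbiasedness.* Put $D_i(U)=\sum_{S\in\mathcal S(U)}s_i(S)/p(U)$. By Poisson thinning, BUSY$(U,i)$ returns true with probability

$$b_i(U)=1-e^{-D_i(U)/\theta_i}\le\min\{1,\ D_i(U)/\theta_i\}.$$

The calls are independent, so

$$s_0(S)=1,\qquad s_{i+1}(S)=s_i(S)\prod_{U\in\mathcal B(S)}b_i(U). \tag{2}$$

Since $b_i(U)\le\mu_i(U)\to0$ and $\mathcal B(S)\ne\emptyset$, we have $s_i(S)\to0$.

Let $a_i(U,S)$ be the probability that PLACE$(S,i+1)$ returns $(i,U)$. It does not depend on the calling base, and

$$\sum_Ua_i(U,S)=s_i(S)-s_{i+1}(S),\qquad a_i(U,S)\le s_i(S)\,e^{-D_i(U)/\theta_i}. \tag{3}$$

Given $U_t=U\subset S$, the expected level-$i$ credit of $S$ is

$$\theta_i\mu_i(U)\,a_i(U,S)/f(U)=a_i(U,S)/p(U).$$

Hence the levels below $J$ give $S$ the expected credit $1-s_J(S)$, and all levels together give it 1. The other conditions of Definition 3.1 hold by construction.

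The credits at successive visits to a fixed node are i.i.d. with finite mean, and the visit frequencies converge to $\pi$. This gives almost sure convergence from any start.

*Cost.* Let $q_i(S)$ and $c_i(U)$ be the expected numbers of queries of PLACE$(S,i)$ and BUSY$(U,i)$. Then $q_0(S)=1$ and

$$q_{i+1}(S)\le q_i(S)+s_i(S)\sum_{U\in\mathcal B(S)}c_i(U).$$

Let $f(U)>0$. BUSY$(U,i)$ performs i.i.d. trials and stops no later than the first success. A trial succeeds with probability $\sum_{S\in\mathcal S(U)}s_i(S)/f(U)$, and its mean cost is $\sum_{S\in\mathcal S(U)}q_i(S)/f(U)$. Wald's identity gives

$$c_i(U)\sum_{S\in\mathcal S(U)}s_i(S)\le\sum_{S\in\mathcal S(U)}q_i(S).$$

Sum the recurrence over $S$ and use $|\mathcal B(S)|\le k$. This gives $\sum_Sq_{i+1}(S)\le(k+1)\sum_Sq_i(S)$, so $\sum_Sq_i(S)\le(k+1)^iC$.

The walk and the sampler use at most $k-1$ queries per step. The remaining expected cost is

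$$\sum_{i\ge0}\frac1{\theta_i}\sum_U\sum_{S\in\mathcal S(U)}q_{i+1}(S)\le\sum_{i\ge0}\frac{k(k+1)^{i+1}C}{\theta R^i}=\frac{2k(k+1)C}{\theta}.\qquad\square$$

### A.2 Proof of Lemma 4.2

Since $R\ge8$, we have $\sum_{j\le i}\theta_j\le\frac87\theta_i$.

Put $\ell_i(U)=\sum_Sa_i(U,S)/p(U)$. By (3),

$$\ell_i(U)\le D_i(U)e^{-D_i(U)/\theta_i}\le\theta_i/e .$$

Given $U$, the level-$i$ credit is $\theta_i$ times a Poisson variable of mean $\ell_i(U)/\theta_i$, and the levels are independent. Therefore

$$\mathbb E[(Z^{<J})^2\mid U]=\sum_{i<J}\theta_i\ell_i+\Big(\sum_{i<J}\ell_i\Big)^2\le\sum_{i<J}\ell_i\Big(\theta_i+2\sum_{j\le i}\frac{\theta_j}e\Big)\le2\sum_{i<J}\theta_i\ell_i .$$

The first claim follows because $\sum_Up(U)\ell_i(U)=r_i-r_{i+1}\le r_i$.

For the second claim, (2) gives $s_{i+1}(S)\le b_i(U)$ for every $U\in\mathcal B(S)$. Hence

$$r_{i+1}\le\Delta(a)+\sum_{U,S}a(U,S)s_{i+1}(S)\le\Delta(a)+\sum_Up(U)\ell_a(U)b_i(U).$$

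Let $K=2kR$. For the bases with $K\ell_a(U)\le\theta_i$, use $b_i\le D_i/\theta_i$. They contribute at most

$$\frac1K\sum_Up(U)D_i(U)\le\frac{kr_i}K=\frac{r_i}{2R}.$$

For the other bases use $b_i\le1$. Multiplying by $\theta_{i+1}=R\theta_i$ gives

$$\theta_{i+1}r_{i+1}\le\tfrac12\theta_ir_i+\theta_{i+1}\Delta(a)+R\theta_i\sum_{U:\ \theta_i<K\ell_a(U)}p(U)\ell_a(U).$$

Sum over $0\le i<J$ and add $\theta_0r_0=\theta C$. For a fixed $U$, the thresholds below $K\ell_a(U)$ sum to at most $\frac87K\ell_a(U)$. Writing $\Sigma=\sum_{i\le J}\theta_ir_i$, we obtain

$$\Sigma\le\theta C+\tfrac12\Sigma+\tfrac87\theta_J\Delta(a)+\tfrac87RK\,Q(a).$$

Rearranging proves the lemma. $\square$

### A.3 Proof of Lemmas 5.2 and 5.3

We may assume finite second moments. Otherwise both statements are trivial, since credits are nonnegative.

*A variance identity.* Let $Y_t$ be a square-integrable function of $(v_t,\dots,v_{t+L-1})$ and fresh randomness, where $L\ge2$. Let $\gamma_j$ be its lag-$j$ autocovariance, and put

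$$h^-(v)=\mathbb E[Y_1\mid v_1=v]-\mathbb EY_1,\qquad h^+(v)=\mathbb E[Y_1\mid v_L=v]-\mathbb EY_1 .$$

The Markov property gives $\gamma_j=\langle h^+,P^{j-L+1}h^-\rangle$ for $j\ge L-1$. With $N=\max(n-L+1,0)$, it follows that

$$\operatorname{Var}\sum_{t=1}^nY_t=\sum_{|j|\le L-2}(n-|j|)_+\,\gamma_j+2\langle h^+,F_N(P)h^-\rangle, \tag{4}$$

where, for $-1\le x<1$,

$$F_N(x)=\sum_{i=0}^{N-1}(N-i)x^i=\sum_{s=1}^N\frac{1-x^s}{1-x}\in\Big[0,\frac{2N}{1-x}\Big]. \tag{5}$$

The matrix $P$ is self-adjoint in $L^2(\pi)$. So the last term of (4) is nonnegative when $h^+=h^-$. In general its absolute value is at most $4n\|h^+\|_-\|h^-\|_-$.

*Proof of Lemma 5.2.* Let $g(X_1)=\mathbb E[Z_1\mid X_1]$. Conditioning on the walk gives

$$\operatorname{Var}\sum_tZ_t=n(\mathbb EZ_1^2-\mathbb Eg^2)+\operatorname{Var}\sum_tg(X_t).$$

Let $g^*$ be $g$ applied to the reversed window, and let $\bar g=(g+g^*)/2$. By reversibility, $\sum_tg^*(X_t)$ has the same law as $\sum_tg(X_t)$. Hence $\operatorname{Var}\sum_t\bar g(X_t)\le\operatorname{Var}\sum_tg(X_t)$.

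Apply (4) to $\bar g$ with $L=k$. Its symmetry gives $h^+=h^-$. Since $g\ge0$ and $\mathbb E\bar g\le C$, we have $\gamma_0\ge\frac12\mathbb Eg^2-C^2$ and $\gamma_j\ge-C^2$. Altogether,

$$\operatorname{Var}\sum_tZ_t\ge n\big(\tfrac12\mathbb EZ_1^2-2kC^2\big).\qquad\square$$

*Proof of Lemma 5.3.* For $\phi:V\to\mathbb R$, let $o(U)=\max_U\phi-\min_U\phi$ and $o(\bot)=0$. For the output of the sampler,

$$o(U)\le\sum_{j=2}^{k-1}|\phi(y_j)-\phi(y_{\sigma(j)})| .$$

Each pair $(y_{\sigma(j)},y_j)$ is a stationary step of the walk. By Minkowski's inequality,

$$\sum_Up(U)\,o(U)^2\le2k^2\mathcal E(\phi). \tag{6}$$

Let $W=\sqrt{\kappa\mathbb EZ_1^2}+\sqrt{\kappa'\mathbb EZ_1'^2}$ and $Y_t=Z_t-Z_t'$. Then $\mathbb EY_1=0$, $\mathbb EY_1^2\le W^2$, and

$$\langle h^-,\phi\rangle=\mathbb E[Z_1\phi(v_1)]-\mathbb E[Z_1'\phi(v_1)].$$

To evaluate this difference of expectations, we may run the primed estimator independently, on a second walk $v'$. Both estimators have the means $w(S)$, so

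$$\langle h^-,\phi\rangle=\sum_{S:\ w(S)>0}\frac1{w(S)}\,\mathbb E\big[A_1(S)A_1'(S)\big(\phi(v_1)-\phi(v_1')\big)\big].$$

If both credits are positive, then $U_1$ and $U_1'$ are $(k-1)$-subsets of $S$. They intersect because $k\ge3$, so $|\phi(v_1)-\phi(v_1')|\le o(U_1)+o(U_1')$. Independence, Cauchy–Schwarz, condition 1 of Definition 3.1 and (6) give

$$|\langle h^-,\phi\rangle|\le\mathbb E[Z_1o(U_1)]+\mathbb E[Z_1'o(U_1')]\le kW\sqrt{2\mathcal E(\phi)} .$$

Returning to the common walk,

$$|\langle h^+-h^-,\phi\rangle|=\big|\mathbb E[Y_1(\phi(v_k)-\phi(v_1))]\big|\le kW\sqrt{2\mathcal E(\phi)} .$$

Thus $\|h^-\|_-\le\sqrt2\,kW$ and $\|h^+\|_-\le2\sqrt2\,kW$. By (4),

$$\operatorname{Var}\sum_tY_t\le n(2k+16k^2)W^2\le25k^2nW^2.\qquad\square$$

### A.4 Proof of Theorem 5.1

Let $\tilde A$ and $\tilde Z$ be the single-step credits of $\tilde C_n$, and let $w(S)=\mathbb E\tilde A(S)$. Put

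$$\rho=C\big(\mathrm{NRMSE}(\tilde C_n)+n^{-1/2}\big),\qquad\Lambda=12k^2\sqrt\kappa\,\rho .$$

We may assume $\rho<\infty$. By Lemma 5.2,

$$\kappa\,\mathbb E\tilde Z^2\le4k\kappa n\rho^2\le n\Lambda^2. \tag{7}$$

Define the allocation $a(U,S)=\mathbb E[\tilde A(S)\mathbf 1\{U_1=U\}]$. Its deficit is $\Delta=C-\mathbb E\tilde C_n\le\rho\le\Lambda$. By Cauchy–Schwarz and condition 1,

$$Q(a)=\sum_U\frac{\big(\mathbb E[\tilde Z\,\mathbf 1\{U_1=U\}]\big)^2}{p(U)}\le\kappa\,\mathbb E\tilde Z^2. \tag{8}$$

Since $R\le8k/3$, $\theta C\le20kn\rho^2$ and $k\ge3$,

$$2\theta C+5kR^2Q(a)\le\Big(\frac{40}{27}+\frac{1280}{9}\Big)k^4\kappa n\rho^2\le n\Lambda^2 .$$

Lemma 4.2 therefore gives, for every $J\ge0$,

$$\sum_{i\le J}\theta_ir_i\le n\Lambda^2+3\theta_J\Delta. \tag{9}$$

*Unbiased case.* Here $\Delta=0$, so one step of PEEL has second moment at most $2n\Lambda^2$. Run both estimators on the same walk. By Lemma 5.3 and (7), the root mean square error of $\hat C_n$ is at most

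$$5k(\sqrt2+1)\Lambda+\rho\le14k\Lambda\le300k^3\sqrt\kappa\,\rho .$$

*General case.* Let $J\ge0$ be least with $\theta_J\ge n\Lambda$. Inequality (9) at $J$ gives $r_J\le4\Lambda$. Inequality (9) at $J-1$ and Lemma 4.2 give $\mathbb E(Z^{<J})^2\le8n\Lambda^2$, which is trivial if $J=0$.

Put $u(S)=1-s_J(S)$ and define two auxiliary local estimators on the same walk.

- $C^{(1)}$ keeps PEEL's credits at levels below $J$ and multiplies the credit of $S$ by $w(S)$.
- $C^{(2)}$ multiplies the credit $\tilde A(S)$ by $u(S)$.

Both give $S$ the mean credit $u(S)w(S)$. By Lemma 5.3,

$$\mathbb E|C^{(1)}-C^{(2)}|\le5k(\sqrt8+1)\Lambda\le20k\Lambda .$$

Moreover, $C^{(1)}\le\hat C_n$ and $C^{(2)}\le\tilde C_n$ pointwise, with

$$\mathbb E(\hat C_n-C^{(1)})=\sum_S(1-uw)\le r_J+\Delta,\qquad\mathbb E(\tilde C_n-C^{(2)})=\sum_Sw(1-u)\le r_J .$$

The triangle inequality yields

$$\mathbb E|\hat C_n-C|\le20k\Lambda+2r_J+\Delta+\rho\le24k\Lambda\le300k^3\sqrt\kappa\,\rho.\qquad\square$$

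We record one more consequence of (7) and Lemma 5.3. Suppose $\tilde C_n$ is unbiased. Let $\bar C_n$ be an unbiased 1-local estimator whose single-step second moment is at most $\kappa\mathbb E\tilde Z^2$. Then

$$\big(\mathbb E(\bar C_n-C)^2\big)^{1/2}\le5k\cdot4\sqrt{k\kappa}\,\rho+\rho\le21k^{3/2}\sqrt\kappa\,\rho. \tag{10}$$

### A.5 Proof of Proposition 5.5 and Theorem 5.4

For the estimator of a complete allocation $a$, the lag-$j$ autocovariance is $\langle h_a,P^jh_a\rangle$ for all $j\ge1$. Hence $n$ times its variance equals

$$\operatorname{Var}Z_1-2\|h_a\|^2+\tfrac2n\langle h_a,F_n(P)h_a\rangle . \tag{11}$$

Here $\|h_a\|^2\le\operatorname{Var}Z_1\le Q(a)$. By (5), the quantity (11) is at most $Q(a)+4\|h_a\|_-^2$. Since $F_n(x)/n\to1/(1-x)$, its limit is at least $2\|h_a\|_-^2-Q(a)$.

*Proof of Proposition 5.5.* Part 1 follows from $Q(a)\ge C^2$ and $\|h_a\|_-^2\le t_{\rm rel}Q(a)$. For part 2, apply (8) to BASIC, whose second moment is at most $MC$, and use part 1.

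For part 3, take the allocation $a$ from Appendix A.4. It is complete and does not depend on $n$. By (7) and (8), $Q(a)\le4k\kappa n\rho^2$ for every $n$. By (10), the quantity (11) is at most $441k^3\kappa n\rho^2$. Letting $n\to\infty$ gives

$$Q(a)+\|h_a\|_-^2\le(6k+221k^3)\,\kappa\,\liminf_nn\rho^2 .$$

Finally, $n\rho^2\le2C^2\big(1+n\,\mathrm{NRMSE}(\tilde C_n)^2\big)$. $\square$

*Proof of Theorem 5.4.* The estimator of an allocation attaining $\Gamma$ has $\mathrm{NRMSE}\le2\sqrt{\Gamma/n}$. Since $\Gamma\ge1$, condition 2 implies condition 1 with $\kappa=1$. So assume condition 1. By Theorem 5.1, a stationary run of PEEL has $\mathrm{MRE}\le\epsilon/20$ whenever $0<\theta\le20kC$.

Consider one repetition. Each of its two burn-in phases can be coupled to end at a fresh stationary node, except with probability $1/64$. With stationary starts there are four bad events, each of probability at most $1/20$.

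1. *The pilot gives $\theta>20kC$.* We have $\mathbb E\theta=\sum_Uf(U)\le kC$, so Markov's inequality applies.
2. *The pilot gives $\theta<C/2$.* For the analysis only, run PEEL with threshold $C$ on the pilot's samples. Its conditional mean given those samples is at most $\theta$, because $\sum_ia_i(U,S)\le1$. Jensen's inequality gives $\mathbb E(C-\theta)_+\le\epsilon C/20$. So this event has probability at most $\epsilon/10\le1/20$.
3. *The threshold lies in $[C/2,20kC]$, but the query cap is exceeded.* By Theorem 4.1 the expected cost is at most $6k^2n$, so Markov's inequality applies.
4. *The threshold lies in that range, but the uncapped run has error above $\epsilon C$.* Apply Markov's inequality to the MRE bound.

A repetition therefore fails with probability at most $2/64+4/20<1/4$. By Hoeffding's inequality, the median fails with probability at most $\delta$. The cap enforces the query bound. $\square$

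### A.6 Proof of Proposition 6.1

For triangles the bases are the edges, and $p(U)=1/m$. Thus $Q(a)$ is $m$ times the sum of the squared total shares of the edges. By Theorem 5.1 and (11), PEEL has $\mathrm{NRMSE}^2=O(\Gamma/n)$.

*Part 1.* Take an edge $uv$ and a perfect matching on $N$ further nodes. Join all these nodes to both $u$ and $v$. Then $m=1+5N/2$ and $C=2N$. From any node, two steps reach any given matched node with probability at least $1/(3(N+1))$. Doeblin's condition gives $T=O(1)$.

Charge each triangle $uvx$ to $ux$, and every other triangle to its matching edge. No edge receives more than 2, so $Q\le2mC$ and $\Gamma=O(1)$.

For triangles, all three estimators of [4] credit $m/3$ to each visible copy. On the edge $uv$ their value is $mN/3$. Hence $M/C\ge m/6$ and $\mathbb EZ_1^2\ge mC^2/36$. Lemma 5.2 gives $n\,\mathrm{NRMSE}^2\ge m/72-6$.

*Part 2.* For large $s$, build a graph in three stages.

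1. Take the complete tripartite *core* with parts $V_1,V_2,V_3$ of sizes $s,s,s^2$.
2. For each core edge meeting $V_3$, add $s^2-s$ *private* nodes adjacent to both of its ends. Every core edge now lies in $s^2$ triangles.
3. Add a set $V_4$ of new nodes, each joined to all of $V_3$, so that all core degrees become equal. This needs $|V_4|=\Theta(s^4)$ and creates no triangles.

Then $m=\Theta(s^6)$ and $C=\Theta(s^5)$.

A degree rule must split every core triangle equally. Each of the $s^2$ edges between $V_1$ and $V_2$ receives $s^2/3$, so $Q/C^2=\Omega(s^2)$. Lemma 5.2 gives the lower bound.

For the upper bound, charge each private triangle to an edge at its private node. Charge each core triangle to its edge between $V_1$ and $V_3$. The squared shares sum to at most $3s^5$, so $Q/C^2=O(s)$.

It remains to bound $t_{\rm rel}$. Fix $z\in V_3$. The walk reaches $z$ with probability $\Omega(s^{-2})$ in each of the following ways:

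- in one step from $V_4$;
- in two steps from $V_3$, through $V_4$;
- in two steps from $V_1\cup V_2$, through a private node;
- in three steps from a private node.

So three steps of the lazy walk satisfy Doeblin's condition with an absolute constant. Hence $t_{\rm rel}=O(1)$ and $\Gamma=O(s)=O(m^{1/6})$. $\square$

### A.7 Proof of Theorem 6.2

The single-step value of IMPRG is the conditional expectation of that of BASIC given the sampled node set. Its second moment is therefore no larger. The second claim follows from (10) with the path sampler and $\kappa=1$.

For the first claim, take a clique on $\{x,z_1,z_2,z_3\}$. Attach five leaves to each $z_i$, and attach a path with $m-21$ edges to $x$. Then $C=1$, $d_x=4$ and $d_{z_i}=8$.

On a window $(u,v,w)$, either estimator has the value $2m\,d_v\,\nu(u,v,w)$, where $\nu$ is supported on ordered triples of distinct clique nodes. For BASIC, $\nu=1/24$ on all 24 triples. For IMPRG,

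$$\nu(u,v,w)=\frac{1/d_v}{8(1/d_u+1/d_v+1/d_w)} .$$

This equals $1/16$ if $x$ is in the middle, $1/32$ if $x$ is at an end, and $1/24$ if $x$ is absent.

Both estimators are symmetric under reversal. So (4) with $L=3$ gives

$$\sigma^2=\gamma_0+2\gamma_1+2\|h\|_-^2,\qquad h(u)=\frac{\nu(u,\cdot,\cdot)}{\pi(u)}-1,$$

where a dot denotes summation. Direct summation gives the following values.

| Quantity | BASIC | IMPRG |
|---|---|---|
| $(\gamma_0+1)/2m=\sum d_v\,\nu(u,v,w)^2$ | $7/24$ | $13/48$ |
| $(\gamma_1+1)/2m=\sum_{(u,v)}\nu(\cdot,u,v)\,\nu(u,v,\cdot)$ | $1/12$ | $121/1536$ |
| $\nu(z_i,\cdot,\cdot)$ | $1/4$ | $13/48$ |

We have $\mathcal E(\phi)=\frac1{2m}\sum_{uv\in E}(\phi(u)-\phi(v))^2$. Hence $\|h\|_-^2/2m$ is the energy of the electrical flow with unit resistances and sources $\nu(u,\cdot,\cdot)-\pi(u)$.

By symmetry, the edges $z_iz_j$ carry no current. The currents on the leaf edges and on the path are the same for both estimators. A node $z_i$ and its leaves have total degree 13, so the edge $z_ix$ carries the current $\nu(z_i,\cdot,\cdot)-13/(2m)$. The energies therefore differ by

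$$3\Big[\Big(\frac{13}{48}-\frac{13}{2m}\Big)^2-\Big(\frac14-\frac{13}{2m}\Big)^2\Big]=\frac{25}{768}-\frac{13}{16m}.$$

Adding the three contributions,

$$\sigma^2_{\rm IMPRG}-\sigma^2_{\rm BASIC}=2m\Big(-\frac1{48}-\frac7{768}+\frac{25}{384}-\frac{13}{8m}\Big)=\frac{9m-416}{128}.\qquad\square$$
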